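\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\allowdisplaybreaks

\title{The price of an unknown mean for variance estimation in graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well variances can be estimated from independent observations on the nodes of a graph, when the means and the variances both have bounded total variation. We show that the minimax risk splits into two terms. One is the risk with known means and Gaussian errors. The other is an explicit isoperimetric quantity that measures the effect of the unknown mean. Our upper and lower bounds agree up to constants on all trees, planar graphs, bounded degree graphs, regular graphs and $K$-nearest neighbor graphs. Four moments of the errors suffice, the mean may be unbounded, and the estimator needs no information about the mean. We also give estimators computed by linear programming. On any connected graph with $n$ nodes they have mean squared error $O\{(T/n)^{2/3}+(M+1)/n\}$, where $T$ and $M$ bound the total variation of the variances and of the means. The previous bound had leading term $\{(T+M)/n\}^{2/3}$ times logarithmic and tail dependent factors, and needed eight moments. For chains, grids and nearest neighbor graphs of random designs, these estimators attain the minimax rate in every regime, logarithms included.
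\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph on $V=\{1,\ldots,n\}$ with no isolated nodes, and suppose that at node $i$ we observe
\begin{equation}\label{eqn:model}
y_i=\theta_i^*+(v_i^*)^{1/2}\epsilon_i .
\end{equation}
The errors are independent with mean zero and variance one. Their laws are unknown and may differ between nodes. The target is the vector $v^*$, and the mean $\theta^*$ is a nuisance. Writing $\|\nabla_G x\|_1=\sum_{\{i,j\}\in E}|x_i-x_j|$, we assume that $v^*$ and $\theta^*$ belong to
\[
\cV(T)=\{v\in[0,1]^n:\|\nabla_Gv\|_1\le T\},\qquad
\Theta(M,B)=\{\theta\in\mathbb{R}^n:\|\nabla_G\theta\|_1\le M,\ \|\theta\|_\infty\le B\},
\]
where $T,M\ge0$ and $1\le B\le\infty$. Any known upper bound on the variances can be reduced to one by rescaling the data.

This problem was introduced by \citet{mp2024}, who estimates $\E(y_i)$ and $\E(y_i^2)$ with two fused lasso fits and subtracts the square of the first from the second. The main theorem of that paper (Theorem 3 in the arXiv version) assumes eight moments. For bounded signals on a connected graph it gives
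\begin{equation}\label{eqn:old}
\frac{\|\hat v-v^*\|^2}{n}=O_{\mathrm{pr}}\left\{U_n^{8/3}(\log n)^{1/3}\Big(\frac{T+M}{n}\Big)^{2/3}+\frac{U_n^4\log n}{n}\right\},
\end{equation}
and it has counterparts for grid and $K$-nearest neighbor ($K$-NN) graphs. Here $U_n$ is a level that the errors rarely exceed. It is of order $(\log n)^{1/2}$ for Gaussian errors and is a power of $n$ for polynomial tails. As far as we know, these remain the best bounds for the problem.

In (\ref{eqn:old}) and its counterparts, roughness of the mean costs as much as roughness of the variance. The accompanying lower bounds give the two signals the same regularity, so they cannot tell whether this is necessary. They also leave open whether heavy tails must slow the rate. We show that neither is the case, and we determine what the unknown mean does cost.

\subsection{Summary of results}

Let $R(T,M,B)$ be the minimax value of $\E\|\hat v-v^*\|^2$ over $\cV(T)$, $\Theta(M,B)$ and all error laws whose $q$th moment is at most a fixed constant, where $q\ge4$; see Assumption \ref{as1}. Let $R_0(T)$ be the minimax value over $\cV(T)$ when $\theta^*=0$ and the errors are $N(0,1)$. Denote by $\partial S$ the set of edges between $S\subset V$ and its complement, and define
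\begin{equation}\label{eqn:omega}
\tau(x)=\min\big\{1,\,Bx,\,x^{(q-2)/(q-1)}\big\},\qquad
\omega(T,m)=\max_{\emptyset\ne S\subset V}|S|\,\min\left\{\frac{T}{|\partial S|},\ \tau\Big(\frac{m}{|S|}\Big)\right\}^2,
\end{equation}
with $\tau(0)=0$ and $T/0=\infty$ for all $T\geq 0$. Our contributions are as follows.

\begin{enumerate}
\item Let $d_{\min}$ be the minimum degree of $G$, and $\bar d$ the largest average degree of a subgraph. Then
\[
R_0(T)+\omega(T,M/\bar d)\ \lesssim\ R(T,M,B)\ \lesssim\ R_0(T)+\omega(T,M/d_{\min}),
\]
with constants that do not depend on the graph. The two sides match whenever $\bar d/d_{\min}$ is bounded. One estimator attains the upper bound for all $M$ and $B$.

\item On every connected graph, a polynomial time estimator satisfies
\begin{equation}\label{eqn:new}
\frac{\E\|\hat v-v^*\|^2}{n}\lesssim\Big(\frac Tn\Big)^{2/3}+\frac{M}{n\,d_{\min}}+\frac1n .
\end{equation}
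Compared with (\ref{eqn:old}), the exponent of $M/n$ rises from $2/3$ to $1$, and both $U_n$ and the logarithms are gone. The bound holds in expectation, with four moments and with $B=\infty$.

\item For chains, grids and $K$-NN graphs of random designs, we find the minimax rate explicitly as a function of $(T,M,B)$ and attain it in polynomial time. For example, on a grid of dimension $d\ge2$ with $T\asymp M\asymp n^{1-1/d}$, the minimax mean squared error has order $(\log n/n)^{1/d}$. This sharpens both the upper and the lower bound of \citet{mp2024}.
\end{enumerate}

\subsection{Other related work}

The effect of the mean on variance estimation has mostly been studied under H\"older conditions; see \citet{hall1989}, \citet{wang2008}, \citet{cai2009} and \citet{shen2020}. \citet{cai2008} treat spatially inhomogeneous univariate variances with wavelets. \citet{aronow2026} and \citet{dobriban2026} obtain new rates for a constant variance under random design. We use the squared differences of \citet{rice1984}. The idea behind our main lower bound, that a random mean can imitate extra variance, appears in \citet{wang2008}. \citet{comminges2021} show how the tails of an unknown error law affect estimation of a constant variance when the mean is sparse.

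Minimax rates of the form ``clean rate plus modulus of continuity'' are familiar from contamination models \citep{chen2016}. Local entropy describes the clean rate over convex sets \citep{neykov2023}, and \citet{li2026} connect local entropy with heavy tailed and contaminated regression. Our estimators combine several established devices: estimation by testing \citep{birge2006}, truncation \citep{catoni2012}, fitting to robust estimates of linear functionals \citep{lugosi2019}, multiscale residual constraints \citep{alamo2021}, and the rule of \citet{lepski1991}. The ingredients specific to this paper are a pairing of nodes that works for arbitrary degrees (Lemma \ref{lem:pair}), the role of $\omega$ (Lemmas \ref{lem:hide} and \ref{lem:spread}), and a level set construction that loses no logarithms (Lemma \ref{lem:level}).

For estimating the mean under total variation constraints, see \citet{hutter2016}, \citet{sadhanala2016} and \citet{dfs2018,knn2020}. Recent work on the fused lasso includes \citet{chatterjee2026}, \citet{zhang2026} and, under $2+\delta$ moments on the chain, \citet{ghoshal2026}. These papers concern the mean rather than the variances.

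\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\one_S$ for the indicator vector of $S$, $\one=\one_V$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Scalar functions act on vectors coordinatewise. We set $\vol(S)=\sum_{i\in S}\deg(i)$ and $\bar d=\max_{S\neq\emptyset}2|E(S)|/|S|$, where $E(S)$ is the set of edges inside $S$. The $d$-dimensional grid has nodes $\{1,\ldots,N\}^d$, joined when at $\ell_1$ distance one. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $q$ and $\kappa$ from Assumption \ref{as1}. For grid and $K$-NN graphs they may also depend on $d$ and on the constants in Appendix \ref{sec:lattice}. Finally,
\[
m=M/d_{\min},\qquad \Lambda(h)=\min\big\{Bh,\ h^{(q-3)/(q-2)}\big\},\qquad \Lambda(0)=0 .
\]

\subsection{Outline}

Section \ref{sec:homo} introduces our basic statistics and applies them to a constant variance. Section \ref{sec:gen} characterizes the minimax risk, and Section \ref{sec:poly} gives the polynomial time results and matching lower bounds. Section \ref{sec:conc} lists what remains open. The appendices contain the proofs.

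\section{Homoscedastic case}\label{sec:homo}

The following condition on the errors is in force throughout the paper.

\begin{assumption}\label{as1}
For known constants $q\ge4$ and $\kappa\ge\E|N(0,1)|^q$, we have $\max_i\E|\epsilon_i|^q\le\kappa$.
\end{assumption}

The lower limit on $\kappa$ ensures that Gaussian errors are allowed, and it implies $\kappa\ge3$.

To remove the mean, we compare each observation with a few others. Comparing it with its neighbors does not work on a star, where all differences would share the error at the center. We instead proceed as follows. For each node $k$, list its neighbors $w_1,\ldots,w_{\deg(k)}$ in order of nonincreasing degree, append $w_{\deg(k)+1}=k$, and put $\pi_k(w_s)=w_{s+1}$. Define
\[
P_{ij}=\frac{|\{k:\{i,k\}\in E,\ \pi_k(i)=j\}|}{\deg(i)} .
\]
By Lemma \ref{lem:pair}, the rows of $P$ sum to one and its columns sum to at most two. For $0<h\le1$ let
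\begin{equation}\label{eqn:Z}
Z_i(h)=\frac12\sum_{j}P_{ij}\min\big\{(y_i-y_j)^2,\ \zeta(h)^2\big\},\qquad \zeta(h)=\big(2^{q+3}\kappa/h\big)^{1/(q-2)} .
\end{equation}
The truncation causes a bias of at most $h/16$, and it limits the influence of a jump in the mean.

Suppose now that $v^*=v_0^*\one$ with $v_0^*\in[0,1]$. For $h\in\{2^jn^{-1/2}:j\ge0\}\cap(0,1]$, say that $u\in[0,1]$ is rejected at $h$ if
\[
\Big|\frac1n\sum_{i=1}^nZ_i(h)-u\Big|>\Big(\frac18+\frac1{300}\Big)h .
\]
Let $\hat v_0$ be a value of $u$ for which the largest rejecting $h$ is as small as possible, counting it as zero if there is none. This takes $O(|E|\log n)$ operations.

\begin{theorem}\label{thm:homo}
Let $G$ be connected. For all $M$, $B$ and $\theta^*\in\Theta(M,B)$,
\[
\E(\hat v_0-v_0^*)^2\lesssim\frac1n+\tau\Big(\frac{M}{n\,d_{\min}}\Big)^2 .
\]
Every estimator has worst case risk at least a constant times $n^{-1}+\tau(M/|E|)^2$.
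\end{theorem}

\begin{remark}
The homoscedastic estimator of \citet{mp2024} has error $O_{\mathrm{pr}}\{n^{-1/2}+(U_n+B)M/n\}$, where $\|\epsilon\|_\infty=O_{\mathrm{pr}}(U_n)$. Theorem \ref{thm:homo} removes $U_n$, gains a factor $d_{\min}$, and stays informative for $B=\infty$. On the other hand, the earlier estimator does not need to know $\kappa$ or a bound on $v_0^*$.
\end{remark}

\section{Heteroscedastic case}\label{sec:hete}

For $g\in[-1,1]^n$ we estimate $g^\top v^*$ by
\[
\hat F(g)=\sum_{i:\,g_i\ne0}g_iZ_i(|g_i|),
\]
so that nodes with large weights are truncated more severely. We then look for a vector in $\cV(T)$ that agrees with $\hat F$ on well chosen vectors $g$.

A \emph{scheme} starts from a number $\rho_0\ge1$. Its \emph{radii} are the numbers $\rho=2^j\rho_0\le\sqrt n$, $j\ge0$. For each radius it specifies a height $t_\rho\in(0,1]$ and finitely many finite families
\[
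\cG_{\rho,k}\subset[-2^{-k}t_\rho,\,2^{-k}t_\rho]^n,\qquad k=0,1,\ldots .
\]
Each family contains $0$ and carries a penalty $\pen\ge0$ with $\pen(0)=0$. With $C_0=2\zeta(1)^2+192\kappa$, define the convex function
\begin{equation}\label{eqn:Phi}
\Phi_\rho(u)=\sum_k\max_{g\in\cG_{\rho,k}}\Big\{\hat F(g)-g^\top u-\tfrac18\|g\|^2-C_0\,\pen(g)\Big\}.
\end{equation}
Our estimator is
\begin{equation}\label{eqn:est}
\hat v\in\underset{u\in\cV(T)}{\arg\min}\ r(u),\qquad r(u)=\max\big\{\rho:\Phi_\rho(u)>\rho^2/300\big\},
\end{equation}
where the maximum is over radii and $\max\emptyset=0$. The minimizers form a polytope, and we take its lexicographically smallest point. The results below differ only in the choice of scheme. No scheme depends on $M$ or $B$.

\subsection{A general result for the minimax risk}\label{sec:gen}

\begin{theorem}\label{thm:main}
For every graph $G$ without isolated nodes and every $T\ge0$, there is a scheme depending only on $G$ and $T$ such that, for all $M\ge0$, $B\in[1,\infty]$, $\theta^*\in\Theta(M,B)$ and $v^*\in\cV(T)$,
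\begin{equation}\label{eqn:upper}
\E\|\hat v-v^*\|^2\lesssim R_0(T)+\omega(T,M/d_{\min}).
\end{equation}
Conversely,
\begin{equation}\label{eqn:lower}
R(T,M,B)\gtrsim R_0(T)+\omega(T,M/\bar d).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:match}
Concavity of $\tau$ gives $\omega(T,cm)\le c^2\omega(T,m)$ for $c\ge1$. Hence
\[
R(T,M,B)\asymp R_0(T)+\omega(T,M/d_{\min})
\]
over any family of graphs on which $\bar d/d_{\min}$ is bounded. This ratio is $1$ for regular graphs, at most $2$ for trees, at most $6$ for planar graphs, and never more than the maximum degree. It is at most $2$ for the $K$-NN graph of any point set in any metric space, because $d_{\min}\ge K$ and $|E(S)|\le K|S|$. Also, $\omega(T,0)=0$. So on every graph, four moments allow the same rate as Gaussian errors when the mean is constant.
\end{remark}

\begin{remark}
The quantity $\omega$ arises as follows. Raising the variance by $h$ on $S$ uses total variation $h|\partial S|$. A random mean with $\ell_1$ budget $m$ can imitate this change exactly when $h\lesssim\tau(m/|S|)$. This gives (\ref{eqn:lower}). The upper bound says that there is no other obstruction. A difference of two variance vectors whose squared norm is much larger than $\omega$ has little of its mass in large coordinates. It can therefore be detected by a vector $g$ with small $\|g\|_\infty$, and for such $g$ the mean has little effect on $\hat F(g)$.
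\end{remark}

\subsection{Polynomial time variance estimation}\label{sec:poly}

The families in Theorem \ref{thm:main} are nets, and we do not know how to search them efficiently. In the next result they consist of multiples of indicator vectors, and the maxima in (\ref{eqn:Phi}) are longest path problems.

\begin{theorem}\label{thm:poly}
In each case below there is a scheme, constructed in polynomial time, for which (\ref{eqn:est}) reduces to linear programs with $O(|E|+n\log^2n)$ variables and constraints. The stated bound holds for all $M\ge0$, $B\in[1,\infty]$, $\theta^*\in\Theta(M,B)$ and $v^*\in\cV(T)$.
\begin{itemize}
\item \textbf{General graphs.} If $G$ is connected, then with $m=M/d_{\min}$,
\begin{equation}\label{eqn:r1}
\E\|\hat v-v^*\|^2\lesssim1+n^{1/3}T^{2/3}+m\Lambda(T\wedge1)+n\,\tau(m/n)^2 .
\end{equation}
\item \textbf{Grid graphs.} If $G$ is the grid of dimension $d\ge2$ and $0<T\le n$, then
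\begin{equation}\label{eqn:r2}
\E\|\hat v-v^*\|^2\lesssim1+\min\Big\{T\log^{1/d}\Big(\frac{en}{T}\Big)+M,\ T^{d/(d-1)}\Big\}+n\,\tau(M/n)^2 .
\end{equation}
\item \textbf{$K$-NN graphs.} Let $G$ be the $K$-NN graph of covariates that satisfy Assumption \ref{as:knn} in Appendix \ref{sec:lattice} with dimension $d\ge2$. Let $K/\log n\to\infty$ and $K/n\to0$. On an event for the covariates whose probability tends to one, the conditional risk satisfies
\begin{equation}\label{eqn:r3}
\E\|\hat v-v^*\|^2\lesssim1+\frac TK+\min\Big\{\frac MK,\ \Big(\frac{T^d}{K^{d+1}}\Big)^{1/(d-1)}\Big\}+n\,\tau\Big(\frac{M}{Kn}\Big)^2 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
We compare the three cases with those of \citet{mp2024}, in terms of mean squared error.
\begin{enumerate}
\item Each of the last two terms of (\ref{eqn:r1}) is at most $m$, which gives (\ref{eqn:new}). For $T\asymp1$, the rate $n^{-2/3}$ now persists up to $M\asymp n^{1/3}$, where (\ref{eqn:old}) gives at best $n^{-4/9}$. If the errors have just eight moments, then $U_n$ is about $n^{1/6}$ and (\ref{eqn:old}) gives about $n^{-2/9}$, even for $M\asymp1$.
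\item For grids and bounded signals, the earlier bound has leading term $U_n^2(T+M)/n$, with an extra factor $(\log n)^{1/2}$ if $d=2$.\footnote{The tail condition for grids is printed there without a factor $n^{1/2}$ that its proof uses. We read it with this factor, so that $U_n\asymp(\log n)^{1/2}$ for Gaussian errors.} For $T\asymp M\asymp n^{1-1/d}$, (\ref{eqn:r2}) gives $(\log n/n)^{1/d}$. The gain can be polynomial if the variance is smoother than the mean. For $d=2$, $B=1$, $T=n^{1/8}$ and $M=n^{1/2}$, the rate improves from $n^{-1/2}$ to $n^{-3/4}$.
\item For piecewise Lipschitz signals on a $K$-NN graph we may take $T\asymp M\asymp Kn(K/n)^{1/d}$, by Lemma \ref{lem:knn}. Then (\ref{eqn:r3}) gives $K^{1/d}n^{-1/d}$. The earlier bound is $U_n^2Kn^{-1/d}$, again with an extra $(\log n)^{1/2}$ if $d=2$.
\end{enumerate}
\end{remark}

The next two lemmas show that none of the three bounds can be improved, apart from the trivial bound $\|\hat v-v^*\|^2\le n$.

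\begin{lemma}\label{lem:low1}
On the chain graph, $R(T,M,B)$ is at least a constant times the minimum of $n$ and the right side of (\ref{eqn:r1}).
\end{lemma}

\begin{lemma}\label{lem:low2}
On the grid, $R(T,M,B)$ is at least a constant times the minimum of $n$ and the right side of (\ref{eqn:r2}). The same holds for the $K$-NN graph and (\ref{eqn:r3}), on the event in Theorem \ref{thm:poly}.
\end{lemma}

\begin{remark}\label{rem:adapt}
Our estimators adapt to $M$ and $B$, but they use $T$. Adapting to $T$ as well is impossible in general. On the two-dimensional grid with $B=1$, take a square $S$ with $|S|\asymp n^{1/2}$, and let $T=|\partial S|$ and $M=\vol(S)$. The proof of Lemma \ref{lem:hide} shows that every estimator has risk $\gtrsim n^{1/2}$ on at least one of the two classes with parameters $(T,0,1)$ and $(0,M,1)$. By Theorem \ref{thm:poly}, their minimax risks are only $O(n^{1/4}\log^{1/2}n)$ and $O(1)$.
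\end{remark}

\section{Conclusion}\label{sec:conc}

On a large class of graphs, not knowing the mean adds the isoperimetric term $\omega$ to the minimax risk for the variances, and nothing more. Three questions remain. The bounds in Theorem \ref{thm:main} need not match when $\bar d/d_{\min}$ is large. We have not shown that (\ref{eqn:upper}) can be attained in polynomial time on every graph. Finally, the lower bound $\omega$ uses the fact that the error law is unknown, and the price of the mean may be smaller when that law is given.

\appendix

\section{Auxiliary results}\label{sec:aux}

We use the following known facts.
\begin{enumerate}
\item[(a)] \emph{Coarea formula.} For $x\in\mathbb R^n$, $\|\nabla_Gx\|_1=\int|\partial\{i:x_i>s\}|\,ds$. Applying a $1$-Lipschitz function to every coordinate does not increase $\|\nabla_Gx\|_1$.
\item[(b)] \emph{Depth-first search} \citep[Lemma 1]{dfs2018}. If $\sigma$ is a depth-first ordering of a connected graph, then $\sum_i|x_{\sigma(i+1)}-x_{\sigma(i)}|\le2\|\nabla_Gx\|_1$.
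\item[(c)] \emph{Generalized H\"older inequality} \citep{finner1992}. Let $f_\alpha\ge0$ be a function of $(\epsilon_i)_{i\in I_\alpha}$, and let $p_\alpha\ge0$ satisfy $\sum_{\alpha:\,i\in I_\alpha}p_\alpha\le1$ for each $i$. Then $\E\prod_\alpha f_\alpha^{p_\alpha}\le\prod_\alpha(\E f_\alpha)^{p_\alpha}$.
\item[(d)] \emph{Fano's and Assouad's lemmas} \citep[see][]{yu1997}. Suppose that $J\ge2$ laws have Kullback--Leibler divergence at most $\beta$ from a common law, and that their parameters are pairwise at distance at least $s$. Then the minimax squared risk is at least $(s^2/4)\{1-(\beta+\log2)/\log J\}$. Suppose instead that the laws are indexed by $\{0,1\}^k$, that squared parameter distances equal $s^2$ times Hamming distances, and that neighboring laws are within total variation distance $1/2$. Then the minimax squared risk is $\gtrsim ks^2$.
\item[(e)] \emph{Sparse packing} \citep[Lemma 4.10]{massart2007}. If $J\ge4k\geq 4$, there are at least $\exp\{0.233\,k\log(J/k)\}$ subsets of $\{1,\ldots,J\}$ of size $k$ whose pairwise symmetric differences have more than $k/2$ elements.
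\end{enumerate}

The function $\Lambda$ is continuous, increasing and concave, with $\Lambda(0)=0$, $\Lambda(1)=1$ and $\Lambda(h/2)\le2^{-1/2}\Lambda(h)$. In particular it is subadditive. From the definitions,
\begin{equation}\label{eqn:dual}
h\le\tau(x)\iff h^2\le x\Lambda(h)\qquad(0<h\le1).
\end{equation}
This shows that $n\tau(m/n)^2\le\omega(T,m)\le m\wedge n$. Together with concavity, it also gives
\begin{equation}\label{eqn:const}
m\Lambda(\rho/\sqrt n)\le\frac{\rho}{\rho_*}\,m\Lambda(\rho_*/\sqrt n)\le\rho\rho_*
\qquad\text{if}\quad \sqrt n\,\tau(m/n)<\rho_*\le\rho\le\sqrt n .
\end{equation}

Differences of elements of $\cV(T)$ lie in the symmetric convex set
\[
\cD=\{\delta\in[-1,1]^n:\|\nabla_G\delta\|_1\le2T\}.
\]
For $g\in\cD$ put $v_g=\one/2+g/4\in\cV(T)$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
\begin{equation}\label{eqn:kl}
D_{\mathrm{KL}}\big\{N(0,\mathrm{diag}\,v_g)\,\big\|\,N(0,I/2)\big\}\le\|g\|^2/8 .
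\end{equation}

\begin{lemma}\label{lem:pack}
If $S_1,\ldots,S_k$ are disjoint and nonempty and $\sum_j|\partial S_j|/|S_j|^{1/2}\le T$, then $R_0(T)\gtrsim k$. In particular $R_0(T)\gtrsim1$. The constants are absolute.
\end{lemma}

\begin{proof}
Use $v_g$ with $g=\sum_jz_j|S_j|^{-1/2}\one_{S_j}$ and $z\in\{0,1\}^k$. Changing one $z_j$ moves $v_g$ by $1/4$. By (\ref{eqn:kl}) on the coordinates $S_j$ and Pinsker's inequality, it moves the law by at most $1/4$ in total variation. Apply Assouad's lemma. For the second claim take $S_1=V$.
\end{proof}

\begin{lemma}\label{lem:pair}
The matrix $P$ has zero diagonal, row sums one and column sums at most two. For all $x\in\mathbb R^n$,
\begin{equation}\label{eqn:pair}
\sum_{i,j}\deg(i)P_{ij}|x_i-x_j|\le4\|\nabla_Gx\|_1 .
\end{equation}
Moreover, for $v^*\in\cV(T)$, the number $\eta=\sum_{i,j}P_{ij}|v_i^*-v_j^*|$ satisfies $\eta\le n\wedge(4T/d_{\min})$ and $\eta\lesssim R_0(T)$.
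\end{lemma}

\begin{proof}
The claims about the diagonal and the rows are immediate. Column $j$ receives $1/\deg(i)$ from each pair $(k,i)$ with $\pi_k(i)=j$. For $k=j$ there is one such $i$, which contributes at most one. For each neighbor $k$ of $j$ there is at most one such $i$, and it has $\deg(i)\ge\deg(j)$. These contribute at most one in total.

The left side of (\ref{eqn:pair}) is the sum over $k$ of $\sum_{s\le\deg(k)}|x_{w_s}-x_{w_{s+1}}|$. This inner sum is at most $2\sum_{s\le\deg(k)}|x_{w_s}-x_k|$, which proves (\ref{eqn:pair}).

Let $z_i=\sum_jP_{ij}|v_i^*-v_j^*|\in[0,1]$. Then $\sum_i\deg(i)z_i\le4T$, which gives the first bound on $\eta$. Label the nodes by nondecreasing degree, and let $k\in\{0,\ldots,n\}$ be largest with $\sum_{i\le k}\deg(i)\le T$. If $k=n$ then $\eta\le k$. Otherwise $(k+1)\deg(k+1)>T$, so $\eta\le k+4T/\deg(k+1)\le5(k+1)$. Lemma \ref{lem:pack}, applied to singletons, gives $R_0(T)\gtrsim k+1$.
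\end{proof}

\begin{lemma}\label{lem:hide}
For every nonempty $S\subset V$,
\[
R(T,M,B)\gtrsim|S|\min\big\{T/|\partial S|,\ \tau(M/\vol(S))\big\}^2 .
\]
\end{lemma}

\begin{proof}
Let $h$ be the minimum in the display, and assume $h>0$. Fix $c\in(0,1/4]$, depending only on $q$, with $(1+2c^{1/q})^q\le3$. Put
\[
b=\Lambda(h)/h=\min\{B,h^{-1/(q-2)}\}\ge1,\qquad p=ch/b^2 .
\]
For $i\in S$ let $\vartheta_i$ equal $b$, $-b$ and $0$ with probabilities $p/2$, $p/2$ and $1-p$. Let $\vartheta_i=0$ outside $S$. Let $\xi_i$ be Rademacher variables, with all variables independent, and set $y=\vartheta+\xi/2$.

Unconditionally, $y$ follows (\ref{eqn:model}) with mean zero and variance vector $v^1=\one/4+ch\one_S\in\cV(T)$. Its standardized errors have $L^q$ norm at most $1+2(pb^q)^{1/q}\le1+2c^{1/q}$, so Assumption \ref{as1} holds.

Conditionally on $\vartheta$, it follows (\ref{eqn:model}) with mean $\vartheta$ and variance vector $v^0=\one/4$. We have $\|\vartheta\|_\infty\le B$ and, by (\ref{eqn:dual}),
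\[
\E\|\nabla_G\vartheta\|_1\le pb\,\vol(S)=c\,\vol(S)h^2/\Lambda(h)\le M/4 .
\]
So the event $\Omega=\{\vartheta\in\Theta(M,B)\}$ has probability at least $3/4$. For any estimator $\tilde v$,
\[
\E\|\tilde v-v^1\|^2+\E\big(\|\tilde v-v^0\|^21_\Omega\big)\ge\tfrac12\|v^1-v^0\|^2\,\mathrm{pr}(\Omega)\ge\tfrac38c^2h^2|S| .
\]
Each term on the left is at most the worst case risk of $\tilde v$.
\end{proof}

\section{A general upper bound}

For a scheme, define the deterministic quantities
\[
\Psi_\rho(\delta)=\sum_k\max_{g\in\cG_{\rho,k}}\Big\{g^\top\delta-\tfrac14\|g\|^2-2C_0\,\pen(g)\Big\},\qquad
H_{\rho,k}=\log\sum_{g\in\cG_{\rho,k}}e^{-\pen(g)}\ge0 .
\]

\begin{theorem}\label{thm:general}
Let $v^*\in\cV(T)$, $\theta^*\in\Theta(M,B)$ and $\rho_*\ge\rho_0$. Suppose that for every radius $\rho$:
\begin{enumerate}
\item[(C1)] $\Psi_\rho(\delta)\ge\rho^2/100$ for all $\delta\in\cD$ with $\|\delta\|=\rho$;
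\item[(C2)] $\eta+\sum_k(1+H_{\rho,k})\lesssim\rho\rho_0$, with $\eta$ as in Lemma \ref{lem:pair};
\item[(C3)] $m\Lambda(t_\rho)\lesssim\rho\rho_*$ if $\rho\ge\rho_*$.
\end{enumerate}
Then the estimator (\ref{eqn:est}) satisfies $\E\|\hat v-v^*\|^2\lesssim\rho_*^2$.
\end{theorem}

\begin{proof}
Let $\hat F^0$ be the statistic $\hat F$ computed from $y-\theta^*$. Write $x_{ij}=(v_i^*)^{1/2}\epsilon_i-(v_j^*)^{1/2}\epsilon_j$ and $\psi_h(x)=\frac12\min\{x^2,\zeta(h)^2\}$. For $i\ne j$ we have $\E x_{ij}^2=v_i^*+v_j^*$, $\E|x_{ij}|^q\le2^q\kappa$ and $\E x_{ij}^4\le16\kappa$.

\textbf{Step 1: the mean.} For $|\mu|\le2B$ we have $|\psi_h(x+\mu)-\psi_h(x)|\le|\mu|\min\{\zeta(h),|x|+B\}$. The function $h\zeta(h)=\zeta(1)h^{(q-3)/(q-2)}$ is increasing, so
\[
\sup_{\|g\|_\infty\le h}|\hat F(g)-\hat F^0(g)|\le\sum_{i,j}P_{ij}|\theta_i^*-\theta_j^*|\min\big\{h\zeta(h),\ h(|x_{ij}|+B)\big\}.
\]
By (\ref{eqn:pair}), $\sum_{i,j}P_{ij}|\theta_i^*-\theta_j^*|\le4m$. Since $B\ge1$, Minkowski's inequality shows that the right side has $L^4$ norm $\lesssim m\Lambda(h)$.

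\textbf{Step 2: the bias.} We have $0\le\frac12\E x_{ij}^2-\E\psi_h(x_{ij})\le2^{q-1}\kappa\,\zeta(h)^{2-q}=h/16$. Therefore
\[
|\E\hat F^0(g)-g^\top v^*|\le\|g\|^2/16+\eta\|g\|_\infty .
\]

\textbf{Step 3: the fluctuations.} Fix $g\in[-1,1]^n$, and let $X_{ij}=g_i\{\psi_{|g_i|}(x_{ij})-\E\psi_{|g_i|}(x_{ij})\}$, with $X_{ij}=0$ if $g_i=0$. As $q\ge4$, we have $h\zeta(h)^2\le\zeta(1)^2$ for $h\le1$. Thus $|X_{ij}|\le\zeta(1)^2/2\le C_0/3$. Also $\E X_{ij}^2\le4\kappa g_i^2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{\pm3X_{ij}/C_0}\le\exp(36\kappa g_i^2/C_0^2)$. By Lemma \ref{lem:pair}, fact (c) applies with weights $P_{ij}/3$, and it yields
\[
\E\exp\Big[\pm\frac{\hat F^0(g)-\E\hat F^0(g)}{C_0}\Big]\le\exp\Big(\frac{12\kappa\|g\|^2}{C_0^2}\Big)\le\exp\Big(\frac{\|g\|^2}{16C_0}\Big).
\]
By Markov's inequality and a union bound, the nonnegative variable
\[
\max_{g\in\cG_{\rho,k}}\big\{|\hat F^0(g)-\E\hat F^0(g)|-\|g\|^2/16-C_0\,\pen(g)\big\}
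\]
exceeds $C_0(H_{\rho,k}+x)$ with probability at most $2e^{-x}$. Its $L^4$ norm is therefore $\lesssim1+H_{\rho,k}$.

\textbf{Step 4: conclusion.} Define
\[
\Xi_\rho=\sum_k\max_{g\in\cG_{\rho,k}}\Big\{|\hat F(g)-g^\top v^*|-\tfrac18\|g\|^2-C_0\,\pen(g)\Big\}\ge0 .
\]
For radii $\rho\ge\rho_*$, Steps 1--3 and conditions (C2) and (C3) give
\begin{equation}\label{eqn:Xi}
(\E\,\Xi_\rho^4)^{1/4}\lesssim\sum_k\big\{m\Lambda(2^{-k}t_\rho)+2^{-k}\eta+1+H_{\rho,k}\big\}\lesssim\rho\rho_* .
\end{equation}
Comparing the definitions term by term, we get
\[
\Phi_\rho(v^*)\le\Xi_\rho,\qquad \Phi_\rho(u)\ge\Psi_\rho(v^*-u)-\Xi_\rho .
\]
Let $\hat\rho$ be the largest radius with $\Xi_\rho>\rho^2/300$, or zero if there is none. Then $r(\hat v)\le r(v^*)\le\hat\rho$.

Put $\delta=v^*-\hat v\in\cD$ and suppose $\|\delta\|\ge\rho_0$. As $\|\delta\|\le\sqrt n$, some radius satisfies $\rho\le\|\delta\|<2\rho$. The function $\Psi_\rho$ is convex and nonnegative with $\Psi_\rho(0)=0$. Hence $\Psi_\rho(\delta)\ge\Psi_\rho(\rho\delta/\|\delta\|)\ge\rho^2/100$ by (C1). If $\rho>\hat\rho$, then $\Phi_\rho(\hat v)\ge2\rho^2/300$, contradicting $r(\hat v)\le\hat\rho$. Thus $\|\delta\|\le\max\{\rho_0,2\hat\rho\}$ in all cases. Finally, by (\ref{eqn:Xi}) and Markov's inequality,
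\[
\E\hat\rho^2\le\rho_*^2+\sum_{\rho\ge\rho_*}\rho^2\,\mathrm{pr}(\Xi_\rho>\rho^2/300)\lesssim\rho_*^2+\sum_{\rho\ge\rho_*}\rho^2(\rho_*/\rho)^4\lesssim\rho_*^2 .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:homo}}

By the \emph{constant family} at radius $\rho$ we mean the choice $t_\rho=\rho/\sqrt n$ with the single family $\cG_{\rho,0}=\{0,\pm t_\rho\one\}$ and zero penalty. With $T=0$, $\rho_0=1$ and constant families, (\ref{eqn:est}) is the rule of Section \ref{sec:homo}. Here $\cD$ consists of constant vectors, so $\Psi_\rho(\delta)=3\rho^2/4$ in (C1). Condition (C2) holds because $\eta=0$ and $H_{\rho,0}=\log3$. By (\ref{eqn:const}), (C3) holds with $\rho_*^2=1+n\tau(m/n)^2$. Theorem \ref{thm:general} gives the upper bound after division by $n$. The lower bound follows from Lemmas \ref{lem:pack} and \ref{lem:hide} with $S=V$, since $\vol(V)=2|E|$. \qed

\section{Proof of Theorem \ref{thm:main}}

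The following lemma links $\omega$ to the height of the test vectors.

\begin{lemma}\label{lem:spread}
Write $\omega=\omega(T,m)$ and let $\rho>\sqrt\omega$. Let $t$ be the largest number in $(0,1]$ with $m\Lambda(t)\le\rho^2$. Then every $\delta\in\cD$ with $\|\delta\|\le\rho$ satisfies $\|(|\delta|-t)_+\|\le3\sqrt\omega$.
\end{lemma}

\begin{proof}
We may assume $t<1$, so that $m\Lambda(t)=\rho^2$. Let $S$ be nonempty with $|S|t^2\le\rho^2$, and put $h=1\wedge(\rho/|S|^{1/2})$. Then $h\ge t$, so $|S|h^2\le\rho^2\le m\Lambda(h)$. By (\ref{eqn:dual}), $h\le\tau(m/|S|)$. The definition of $\omega$ now gives
\[
\omega\ge\min\big\{|S|(1\wedge T/|\partial S|)^2,\ \rho^2\big\}.
\]
Since $\rho^2>\omega$, the first entry of the minimum is at most $\omega$. For $T>0$ this implies
\[
|S|^{1/2}\le\sqrt\omega\,(1+|\partial S|/T).
\]
The level sets $S_s=\{i:|\delta_i|>s\}$ with $s\ge t$ all satisfy $|S_s|t^2\le\rho^2$. By Minkowski's inequality and the coarea formula,
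\[
\|(|\delta|-t)_+\|=\Big\|\int_t^1\one_{S_s}\,ds\Big\|\le\sqrt\omega\int_t^1\Big(1+\frac{|\partial S_s|}{T}\Big)ds\le3\sqrt\omega .
\]
If $T=0$, every $S_s$ has empty boundary, and the same argument applies without the boundary term.
\end{proof}

\noindent\textbf{Proof of (\ref{eqn:upper}).} Let $\rho_0^2=CR_0(T)$, where $C\ge2\cdot64^2$ is an absolute constant large enough that $\rho_0\ge1$; see Lemma \ref{lem:pack}. Suppose that $J\ge2$ points $g\in\cD$ have norm at most $\rho_0$ and are $\rho_0/8$-separated. Fano's lemma for the vectors $v_g$, together with (\ref{eqn:kl}), gives
\[
R_0(T)\ge\Big(\frac{\rho_0}{64}\Big)^2\Big(1-\frac{\rho_0^2/8+\log2}{\log J}\Big),
\]
and therefore
\begin{equation}\label{eqn:entropy}
\log J\le\rho_0^2/4+2\log2 .
\end{equation}

For each radius $\rho$, let $t_\rho$ be the smallest $t\in(0,1]$ such that $\|(|\delta|-t)_+\|\le\rho/8$ for all $\delta\in\cD$ with $\|\delta\|=\rho$. It exists by continuity, since this set of vectors is nonempty and $t=1$ qualifies. Use a single family $\cG_{\rho,0}$ with zero penalty, namely a maximal $\rho/8$-separated subset, containing $0$, of
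\[
\{g\in\cD:\|g\|\le\rho,\ \|g\|_\infty\le t_\rho\}.
\]

For (C1), let $\delta\in\cD$ have norm $\rho$. Clipping its coordinates to $[-t_\rho,t_\rho]$ moves it by at most $\rho/8$ and gives a point of the last set. So some $g\in\cG_{\rho,0}$ has $\|g-\delta\|\le\rho/4$, and $\Psi_\rho(\delta)\ge3\rho^2/4-\rho^2/4$.

For (C2), apply (\ref{eqn:entropy}) to $(\rho_0/\rho)\cG_{\rho,0}\subset\cD$. This gives $H_{\rho,0}\lesssim\rho_0^2$. Lemma \ref{lem:pair} gives $\eta\lesssim\rho_0^2$.

For (C3), let $\rho_*^2=\rho_0^2+576\,\omega(T,m)$, and let $t_*$ be the number in Lemma \ref{lem:spread} for $\rho_*$. If $\delta\in\cD$ has norm $\rho\ge\rho_*$, that lemma applied to $\rho_*\delta/\rho$ shows that $\|(|\delta|-t_*\rho/\rho_*)_+\|\le\rho/8$. Hence $t_\rho\le t_*\rho/\rho_*$, and
\[
m\Lambda(t_\rho)\le(\rho/\rho_*)\,m\Lambda(t_*)\le\rho\rho_* .
\]
Theorem \ref{thm:general} now gives (\ref{eqn:upper}).

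\medskip
\noindent\textbf{Proof of (\ref{eqn:lower}).} Gaussian errors are allowed, so $R(T,M,B)\ge R_0(T)$.

Suppose first that $M\ge T$. We have $\vol(S)\le\bar d|S|+|\partial S|\le2\max\{\bar d|S|,|\partial S|\}$. As $\tau$ is concave and $1\wedge x\le\tau(x)\le1$,
\[
\tau\Big(\frac{M}{\vol(S)}\Big)\ge\frac12\min\Big\{\tau\Big(\frac{M}{\bar d|S|}\Big),\ \frac{T}{|\partial S|}\Big\}.
\]
Maximizing over $S$ in Lemma \ref{lem:hide} gives $R(T,M,B)\gtrsim\omega(T,M/\bar d)$.

If $M<T$, then $\omega(T,M/\bar d)\le n\wedge(T/\bar d)$. At least $n/2$ nodes have degree at most $2\bar d$. Lemma \ref{lem:pack}, applied to $\min\{\lceil n/2\rceil,\lfloor T/(2\bar d)\rfloor\}$ of these singletons and combined with $R_0(T)\gtrsim1$, gives $R_0(T)\gtrsim n\wedge(T/\bar d)$. \qed

\section{Assumptions for grid and $K$-NN graphs}\label{sec:lattice}

We handle both types of graph through one deterministic condition.

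\begin{assumption}\label{as:lattice}
There are integers $d,N\ge2$, numbers $K,a\ge1$, and a map $\chi:V\to\{1,\ldots,N\}^d$, whose fibers we call cells, such that:
\begin{enumerate}
\item every cell has between $K/a$ and $aK$ nodes;
\item distinct nodes with $\|\chi(i)-\chi(j)\|_1\le1$ are adjacent;
\item adjacent nodes have $\|\chi(i)-\chi(j)\|_1\le a$.
\end{enumerate}
\end{assumption}

Such a graph is connected, $n\asymp KN^d$, and all degrees are of order $K$. The grid satisfies the condition with $K=a=1$. Our estimator will not use $\chi$.

The $K$-NN graph joins two covariates when either is among the $K$ nearest neighbors of the other. The design conditions are those of \citet{knn2020} and \citet{mp2024}.

\begin{assumption}\label{as:knn}
The covariates $x_1,\ldots,x_n$ are i.i.d.\ in a metric space $\mathcal X$ and independent of the errors. Their density with respect to a measure $\mu$ is bounded above and away from zero. Balls of radius $s<s_0$ have $\mu$-measure of order $s^d$. There is a bi-Lipschitz bijection $\phi:\mathcal X\to[0,1]^d$.
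\end{assumption}

As in those papers, a bounded function $f$ on $\mathcal X$ is \emph{piecewise Lipschitz} if there is a set $\mathcal S\subset[0,1]^d$ with the following property. For all small $s$, the $s$-neighborhood $\mathcal S_s$ of $\mathcal S\cup\partial[0,1]^d$ has $\mu\{\phi^{-1}(\mathcal S_s)\}\lesssim s$, and $f\circ\phi^{-1}$ is Lipschitz, with a fixed constant, on each component of $[0,1]^d\setminus\mathcal S_s$. The comparison of a $K$-NN graph with a lattice is due to \citet{knn2020}. We prove the version that we need.

\begin{lemma}\label{lem:knn}
Suppose Assumption \ref{as:knn} holds with $d\ge2$, $K/\log n\to\infty$ and $K/n\to0$. With probability tending to one, the $K$-NN graph satisfies Assumption \ref{as:lattice} with a constant $a$. If $f$ is piecewise Lipschitz, then with probability tending to one $\|\nabla_G(f(x_i))_{i\le n}\|_1\lesssim Kn(K/n)^{1/d}$.
\end{lemma}

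\begin{proof}
Let $N=\lceil(Cn/K)^{1/d}\rceil$ for a constant $C$, and let $\nu=n/N^d$. Divide $[0,1]^d$ into cubes of side $1/N$, and let $\chi(i)$ index the cube containing $\phi(x_i)$. The preimage of a cube contains, and is contained in, a ball of radius of order $1/N$. Its probability is thus of order $N^{-d}$. Since $\nu/\log n\to\infty$, Chernoff's bound shows that, with probability tending to one, all cells have between $c_1\nu$ and $c_2\nu$ nodes. The constants $c_1,c_2$ do not depend on $C$. This is the first property.

If $\|\chi(i)-\chi(j)\|_1\le1$, the closed ball centered at $x_i$ and passing through $x_j$ meets a bounded number of cube preimages. For $C$ large it thus contains at most $K$ covariates, which gives the second property. Fix such a $C$. For a large constant $C'$, every ball of radius $C'/N$ contains enough whole cells to hold more than $K$ covariates. So all edges have length at most $C'/N$, which gives the third property.

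Choose $s\asymp1/N$ larger than $\|\phi(x_i)-\phi(x_j)\|$ for every edge. If $\phi(x_i)\notin\mathcal S_{2s}$, the segment from $\phi(x_i)$ to the image of any neighbor avoids $\mathcal S_s$. So $f$ changes by $O(1/N)$ along each edge at $i$. The number of remaining nodes is binomial with mean $O(n/N)$, and so it is $O(n/N)$ with probability tending to one. All degrees are $O(K)$, so the total variation is $O(Kn/N)$.
\end{proof}

Under Assumption \ref{as:lattice}, and for $0<T\le Kn$, we write
\begin{equation}\label{eqn:WG}
W=\frac TK,\qquad L=\log\frac{en}{W},\qquad \Gamma=\Big(\frac{W^d}{K}\Big)^{1/(d-1)},\qquad \Upsilon=W\Big(\frac LK\Big)^{1/d}=L^{1/d}\,\Gamma^{1-1/d}.
\end{equation}

\section{Auxiliary lemmas for the proof of Theorem \ref{thm:poly}}

\emph{Level families} at radius $\rho$ are defined as follows. Fix $h_0>0$, and call the numbers $h=2^{-k}t_\rho\ge h_0$, $k\ge0$, the levels. For each level choose a price $L_h>0$ and an ordered partition of $V$ into $n_h$ blocks. For a union of blocks $S$, let $\sw(S)$ be the number of pairs of consecutive blocks of which exactly one lies in $S$. The family at level $h$ consists of the vectors $\pm h\one_S$, with penalty $L_h\,\sw(S)$. A union of blocks is determined by its switches and by whether it contains the first block. Hence
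\begin{equation}\label{eqn:kraft}
H_{\rho,k}\le\log\big\{4(1+e^{-L_h})^{n_h-1}\big\}\le\log4+(n_h-1)e^{-L_h}.
\end{equation}

\begin{lemma}\label{lem:level}
Suppose that for every level $h$ and every $S\subset V$ there is a union of blocks $S'$ with
\begin{equation}\label{eqn:approx}
h^2|S\triangle S'|+L_h\,\sw(S')\le\lambda h|\partial S| .
\end{equation}
Then every $\delta\in\cD$ with $\|\delta\|_\infty\le t_\rho$ satisfies $\Psi_\rho(\delta)\ge\|\delta\|^2/64-nh_0^2/4-8C_0\lambda T$.
\end{lemma}

\begin{proof}
The families are symmetric, so we may assume $\|\delta_+\|^2\ge\|\delta\|^2/2$. For each level $h$, let $S_h$ be a set with the smallest boundary among the sets $\{i:\delta_i>s\}$, $h/2\le s<h$. These ranges of $s$ are disjoint, so the coarea formula gives $\sum_hh|\partial S_h|\le4T$. If $\delta_i\ge2h_0$, some level satisfies $\delta_i/2<h\le\delta_i$, and then $i\in S_h$. Thus
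\[
\sum_hh^2|S_h|\ge\tfrac14\big(\|\delta_+\|^2-4nh_0^2\big)\ge\|\delta\|^2/8-nh_0^2 .
\]
At level $h$ take $g=h\one_{S_h'}$. Since $\delta_i>h/2$ on $S_h$,
\[
g^\top\delta-\tfrac14\|g\|^2=h\sum_{i\in S_h'}\Big(\delta_i-\frac h4\Big)\ge\frac{h^2}{4}|S_h|-129h^2|S_h\triangle S_h'|-h\sum_{i=1}^n|\delta_i|\,1_{\{|\delta_i|>128h\}} .
\]
The levels below $|\delta_i|/128$ sum to at most $|\delta_i|/64$. So the last term sums over levels to at most $\|\delta\|^2/64$. As $2C_0\ge129$, (\ref{eqn:approx}) gives
\[
\sum_h\big\{129h^2|S_h\triangle S_h'|+2C_0L_h\,\sw(S_h')\big\}\le8C_0\lambda T .
\]
Adding these bounds proves the lemma.
\end{proof}

The isoperimetric step in the next proof follows the argument of \citet{coulhon1993}.

\begin{lemma}\label{lem:geom}
Under Assumption \ref{as:lattice}, the following hold for the graph distance and all integers $\ell\ge1$.
\begin{enumerate}
\item A ball of radius $\ell$ has at least $(K/a)(N\wedge\ell/d)^d$ nodes, and it equals $V$ if $\ell\ge dN$.
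\item For $S\subset V$, the number of pairs $i\in S$, $j\notin S$ at distance at most $\ell$ is $\lesssim\ell^{d+1}|\partial S|$.
\item For $\delta\in\cD$, $\min_{c\in\mathbb R}\|\delta-c\one\|^2\lesssim W+\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
The ball around $i$ contains every cell within lattice distance $\ell$ of $\chi(i)$. These include a cube of cells of side $N\wedge(\lfloor\ell/d\rfloor+1)$. This proves part 1.

For part 2, pairs within a cell are themselves edges of $\partial S$. The other pairs lie in distinct cells $x,z$ with $\|x-z\|_1\le a\ell$. Join $x$ to $z$ by the lattice path that corrects the coordinates in order. Let $f(w)$ be the fraction of cell $w$ that lies in $S$. Choose independently a uniform node from each cell on the path. If the first is in $S$ and the last is not, some step leaves $S$. Hence
\[
f(x)\{1-f(z)\}\le\sum_{\text{steps }(w,w')}f(w)\{1-f(w')\}.
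\]
Consecutive cells are completely joined. So the number of pairs from $x$ to $z$ is at most $a^4$ times the number of edges of $\partial S$ between consecutive cells of the path. A given lattice step lies on $\lesssim\ell^{d+1}$ paths, because $z-x$ and the position of the step determine the path. This proves part 2.

For part 3, let $0<|S|\le n/2$ and $\ell=\lceil d(2a|S|/K)^{1/d}\rceil\lesssim N$. By part 1, each ball of radius $\ell$ has at least $2|S|$ nodes, and so has $\gtrsim K\ell^d$ nodes outside $S$. Part 2 then gives $|\partial S|\gtrsim K|S|/\ell$. Put $b=1\wedge(T/|\partial S|)$. If $|S|\le K$, then $|S|b^2\le|S|T/|\partial S|\lesssim W$. If $|S|>K$, then $|\partial S|\gtrsim K^{1+1/d}|S|^{1-1/d}$, and $|S|b^2\le|S|(T/|\partial S|)^{d/(d-1)}\lesssim\Gamma$. In both cases
\[
|S|^{1/2}\lesssim(W+\Gamma)^{1/2}(1+|\partial S|/T).
\]
Let $c$ be a median of $\delta$. As in Lemma \ref{lem:spread}, integrate this bound over the sets $\{\delta>s\}$ for $c<s<1$, and over the sets $\{\delta<s\}$ for $-1<s<c$.
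\end{proof}

\section{Proof of Theorem \ref{thm:poly}}

\textbf{Proof of (\ref{eqn:r1}).} Let $\gamma^2=1+n^{1/3}T^{2/3}$, so that $T\sqrt n\le\gamma^3$. Set $\rho_0=C\gamma$ for a large constant $C$. Use level families with
\[
h_0=\gamma/\sqrt n,\qquad t_\rho=1\wedge(\rho/\sqrt n+2T),\qquad L_h=h/h_0 .
\]
The blocks at level $h$ are consecutive runs of $\lceil h^{-2}\rceil$ nodes in a depth-first ordering, the last possibly shorter.

Given $S$, let $S'$ be the union of the blocks whose first node is in $S$. By fact (b), membership in $S$ changes at most $2|\partial S|$ times along the ordering. Hence $\sw(S')\le2|\partial S|$ and $|S\triangle S'|\le2|\partial S|h^{-2}$. So (\ref{eqn:approx}) holds with $\lambda=4/h_0$, and $\lambda T\le4\gamma^2$. If $\delta\in\cD$ has norm $\rho$, then $\min_i|\delta_i|\le\rho/\sqrt n$. Since $G$ is connected, this gives $\|\delta\|_\infty\le t_\rho$. Lemma \ref{lem:level} now yields (C1) for $C$ large.

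The number of levels is at most $t_\rho/h_0\le\rho+2\gamma^2$. Moreover,
\[
\sum_h(n_h-1)e^{-L_h}\le\sum_hnh^2e^{-h/h_0}\lesssim nh_0^2=\gamma^2,\qquad \eta\le n\wedge4T\lesssim\gamma^2 .
\]
With (\ref{eqn:kraft}), this proves (C2).

Let $\rho_*^2=\rho_0^2+m\Lambda(T\wedge1)+n\tau(m/n)^2$. For radii $\rho\ge\rho_*$, subadditivity and (\ref{eqn:const}) give
\[
m\Lambda(t_\rho)\le m\Lambda(\rho/\sqrt n)+2m\Lambda(T\wedge1)\le3\rho\rho_* .
\]
This is (C3), and Theorem \ref{thm:general} gives (\ref{eqn:r1}).

\medskip
\noindent\textbf{Proof of (\ref{eqn:r2}) and (\ref{eqn:r3}).} We show that under Assumption \ref{as:lattice}, for $0<W\le n$,
\begin{equation}\label{eqn:rlat}
\E\|\hat v-v^*\|^2\lesssim1+W+(\Upsilon\wedge\Gamma)+(m\wedge\Gamma)+n\tau(m/n)^2 .
\end{equation}
For the grid, $K=1$ and $W\le1+(\Upsilon\wedge\Gamma)$, so the right side has the order of (\ref{eqn:r2}). For the $K$-NN graph we use Lemma \ref{lem:knn}. Eventually $K\ge\log(en)$, so $\Upsilon\le W$ if $W\ge1$, while $\Gamma\le1$ if $W<1$. The right side then has the order of (\ref{eqn:r3}). The case $T=0$ of (\ref{eqn:r3}) follows from (\ref{eqn:r1}), and the case $W>n$ is trivial.

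By Lemma \ref{lem:geom}, there is a constant $C_1$ such that every $\delta\in\cD$ is within distance $\frac12\{C_1(W+\Gamma)\}^{1/2}$ of a constant vector. Set $\rho_0^2=C\{1+W+(\Upsilon\wedge\Gamma)\}$ with $C\ge C_1$ large.

\emph{Large radii.} If $\rho^2\ge C_1(W+\Gamma)$, use the constant family. If $\delta\in\cD$ has norm $\rho$, its projection on the constants has norm at least $\rho/2$. So $\Psi_\rho(\delta)\ge\rho^2/2-\rho^2/4$, which gives (C1). Since $\eta\lesssim W$, (C2) holds too.

\emph{Small radii.} Radii with $\rho^2<C_1(W+\Gamma)$ exist only if $\Upsilon<\Gamma$. In that case (\ref{eqn:WG}) gives $L\le\Upsilon$. Use level families with
\[
t_\rho=1,\qquad h_0^2=(W+\Upsilon)/n,\qquad L_h=L .
\]
At level $h$ let $\ell=\lceil\{L/(Kh^2)\}^{1/d}\rceil$. Since $L/h^2\le n$, we have $\ell\lesssim N$. Choose greedily a maximal set of centers at pairwise graph distance greater than $2\ell$, and assign each node to a nearest center. Each resulting block contains a ball of radius $\ell$ and lies in a ball of radius $2\ell$. By Lemma \ref{lem:geom}, it has $\gtrsim K\ell^d\ge L/h^2$ nodes. Call two blocks adjacent if an edge joins them, and order the blocks by depth-first search in this connected graph.

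Given $S$, let $S'$ be the union of the blocks that have at least half of their nodes in $S$. Each node of $S\triangle S'$ is separated by $S$ from at least half of its block, and these nodes are within distance $4\ell$ of it. If two adjacent blocks are separated by $S'$, then $\gtrsim(K\ell^d)^2$ pairs of nodes, one from each block, are separated by $S$. These pairs are within distance $9\ell$. Part 2 of Lemma \ref{lem:geom} and fact (b) therefore give
\[
|S\triangle S'|\lesssim\frac{\ell|\partial S|}{K},\qquad L\,\sw(S')\lesssim\frac{L\,\ell^{d+1}|\partial S|}{(K\ell^d)^2}\le\frac{h^2\ell|\partial S|}{K}.
\]
As $d\ge2$ and $h\le1$, we have $h\ell\le1+(L/K)^{1/d}$. So (\ref{eqn:approx}) holds with $\lambda\asymp\{1+(L/K)^{1/d}\}/K$, and $\lambda T\asymp W+\Upsilon$. Lemma \ref{lem:level} gives (C1) for $C$ large. The number of levels is $\lesssim L\le\Upsilon$. Also $n_h\lesssim nh^2$, so $\sum_hn_he^{-L}\lesssim W$. With (\ref{eqn:kraft}), this gives (C2).

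\emph{The mean.} If $m\le\Gamma$, take $\rho_*^2=\rho_0^2+m$. Then (C3) holds because $\Lambda(t_\rho)\le1$. If $m>\Gamma$, take $\rho_*^2=\rho_0^2+C_1(W+\Gamma)+n\tau(m/n)^2$. All radii $\rho\ge\rho_*$ then use the constant family, and (C3) follows from (\ref{eqn:const}). In both cases Theorem \ref{thm:general} gives (\ref{eqn:rlat}).

\medskip
\noindent\textbf{Computation.} There are $O(\log n)$ radii. Each has $O(\log n)$ levels, because $h_0\ge n^{-1/2}$. For a given level and sign, the maximum in (\ref{eqn:Phi}) is the length of a longest path in a layered graph with two states per block, in $S$ or not in $S$. The arc lengths are affine in $u$. An upper bound on this length is a system of linear inequalities in $u$ and one potential per state. The constraint $u\in\cV(T)$ needs one more variable per edge. Hence each set $\{u\in\cV(T):r(u)\le\rho\}$, with $\rho$ a radius or zero, is the projection of a polyhedron with $O(|E|+n\log^2n)$ variables and constraints. The estimator is taken from the smallest of these sets that is nonempty. \qed

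\section{Lower bounds}

For the graphs in this appendix, Remark \ref{rem:match} gives $R(T,M,B)\gtrsim R_0(T)+\omega(T,m)$. We also know that $R_0(T)\gtrsim1$ and $\omega(T,m)\ge n\tau(m/n)^2$. It remains to obtain the other terms.

\subsection{Proof of Lemma \ref{lem:low1}}

Let $k=n\wedge\lfloor(nT^2/8)^{1/3}\rfloor$. If $k\ge1$, split the chain into $k$ intervals with at least $n/(2k)$ nodes each. Then $\sum_j|\partial S_j|/|S_j|^{1/2}\le2k(2k/n)^{1/2}\le T$. Lemma \ref{lem:pack} gives $R_0(T)\gtrsim n\wedge n^{1/3}T^{2/3}$.

For the term $m\Lambda(h)$ with $h=T\wedge1$, we may assume $h>0$ and $\tau(m/n)<1$. Let $s=m\Lambda(h)/h^2$. If $s<1$, then $m\Lambda(h)<1$. If $1\le s<n$, the first $\lfloor s\rfloor$ nodes have one boundary edge, and (\ref{eqn:dual}) gives $\omega(T,m)\ge\lfloor s\rfloor h^2\ge m\Lambda(h)/2$. If $s\ge n$, then $h\le\tau(m/n)$, and so
\[
m\Lambda(h)\le m\Lambda\{\tau(m/n)\}=n\tau(m/n)^2 .
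\]
The equality follows from (\ref{eqn:dual}) by continuity, since $\tau(m/n)<1$. \qed

\subsection{Proof of Lemma \ref{lem:low2}}

We work under Assumption \ref{as:lattice}. Lemma \ref{lem:pack} for singletons gives $R_0(T)\gtrsim(T/K)\wedge n$. So we may assume $0<W\le n$, and it remains to obtain the terms $m\wedge\Gamma$ and $\Upsilon\wedge\Gamma$ of (\ref{eqn:rlat}). If $S$ is a cube of cells of side $\ell\le N$ and $b=K\ell^d$, then
\begin{equation}\label{eqn:cube}
|S|\asymp b,\qquad |\partial S|\lesssim K^2\ell^{d-1}=T(b/\Gamma)^{1-1/d}.
\end{equation}

\emph{The term $m\wedge\Gamma$.} Let $b_0=\min\{m,\Gamma,n/a\}$. If $b_0<K$, then $b_0\le K^{1/d}\Gamma^{1-1/d}=W\lesssim R_0(T)$. Otherwise take a cube of side $\ell=\lfloor(b_0/K)^{1/d}\rfloor\le N$. By (\ref{eqn:cube}), $|S|\asymp b_0$, $T/|\partial S|\gtrsim1$ and $\tau(m/|S|)\gtrsim1$. Hence $\omega(T,m)\gtrsim b_0$.

\emph{The term $\Upsilon\wedge\Gamma$.} Now let $b_0=L\wedge\Gamma$, so that
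\[
\Upsilon\wedge\Gamma=b_0^{1/d}\,\Gamma^{1-1/d}=W(b_0/K)^{1/d}.
\]
Let $C_2$ be a large constant. If $b_0\le C_2K$, this is $\lesssim W\lesssim R_0(T)$. Otherwise $L>C_2$, and we put
\[
\ell=\lfloor(b_0/K)^{1/d}\rfloor,\qquad b=K\ell^d,\qquad k=\lfloor(\Gamma/b)^{1-1/d}\rfloor .
\]
Then $b\asymp b_0$, $b\le L$, $1\le k\le W$ and $kb\asymp\Upsilon\wedge\Gamma$. Also $n/(kb)\ge e^{L-1}/L$. For $C_2$ large, it follows that $\ell\le N$ and that there are $J\gtrsim n/b$ disjoint cubes of side $\ell$, with $J/k\ge e^{L/2}\ge4$.

By fact (e), there are at least $e^{kL/10}$ unions $S$ of $k$ of these cubes, any two of which differ in more than $k/2$ cubes. Let $g=c\one_S$ for a small constant $c>0$. By (\ref{eqn:cube}), $\|\nabla_Gg\|_1\lesssim cT$, so $g\in\cD$. The vectors $v_g$ have pairwise squared distances $\gtrsim c^2kb$. The divergences in (\ref{eqn:kl}) are $\lesssim c^2kL$. For $c$ small and $C_2$ large, Fano's lemma gives $R_0(T)\gtrsim kb\asymp\Upsilon\wedge\Gamma$. \qed

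\end{document}
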